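# A Converse to PAC-Bayesian Perturbation Bounds for Adversarially Robust Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Sun and Luo (2023) showed that a PAC-Bayesian margin bound extends to every adversarial attack if it is proved with a weight perturbation that barely changes the output on any input. We ask whether a bound can hold for every attack for some other reason, and we show that essentially it cannot. Let a class of bounded predictors be given, and suppose that the differences of its members, with an output bias, generalize robustly from $m$ samples under every attack. Then the class has a perturbation bound with KL term $m^{1+\eta}$, for any $\eta>0$, up to logarithms and a constant factor in the margin. Thus sup-norm entropy nearly determines the sample complexity of attack-independent robust margin bounds. For bounds of the spectrally-normalized form the total loss is subpolynomial, and for convex classes it is polylogarithmic. The main tool is a container lemma for adversarial examples.

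## 1 Introduction

Some generalization bounds survive adversarial attacks and others do not. A finite VC dimension gives no control of the robust generalization gap (Cullina et al., 2018; Montasser et al., 2019). In contrast, Xiao, Sun and Luo (2023) proved that the spectrally-normalized bound of Neyshabur et al. (2018) holds under any attack whose outputs stay in a ball.

Their argument applies well beyond that one bound. If a perturbation of the weights changes the output by less than $\gamma/2$ on every input, then it changes the robust margin by at most the same amount. A standard bound proved with such perturbations is therefore a robust bound. This gives a sufficient condition for a bound to extend, and it raises a question:

*Is the perturbation framework complete? Can it prove every robust margin bound that holds for all attacks?*

There is reason to expect a negative answer. The framework controls a predictor at all inputs at once, whereas each training example reveals only one minimum over one set. Without attacks, the framework is arbitrarily far from complete. Unit-norm linear predictors on the unit ball of $\mathbb R^n$ generalize from $O(1/\gamma^2)$ samples, but every perturbation bound for them has KL term $\Omega(n)$.

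We show that the answer is nevertheless positive.

**Theorem (Informal).** *Suppose that, under every attack, the differences of predictors in a class, with an output bias, satisfy*
$$\text{Robust Generalization}\le \tilde O\Big(\sqrt{\Psi/(\gamma^2m)}\Big).$$
*Then there is a prior for which the perturbation framework proves*
$$\text{Robust Generalization}\le \tilde O\Big(\sqrt{(\Psi/\gamma^2)^{1+o(1)}/m}\Big).$$

The $o(1)$ term does not depend on the class or on the input dimension. For networks, taking differences only doubles the width.

**Technical Proof.** We must turn many predictors that are far apart in sup norm into one attack under which they overfit. Two such predictors may differ at a single input, and this input may change with the pair. We show that, if no attack causes overfitting, then the rare errors of any predictor lie in one of a few small sets. Using these sets, we repeatedly shrink the domain while keeping many predictors separated. When the domain is small, a classical covering bound finishes the proof.

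Our contributions are as follows.

1. **Main result:** the perturbation framework is complete up to an exponent $1+\eta$, for every class of bounded predictors.
2. We prove a container lemma for adversarial examples, which gives a general construction of hard attacks.
3. We show that the exponent cannot be $1$, using a recent counterexample in convex geometry.
4. For convex classes, we reduce the total loss to logarithmic factors.

## 2 Related Work

**Robust Generalization Bounds.** Farnia et al. (2019) applied PAC-Bayes analysis to specific gradient attacks. Bounds for general perturbation sets appear in Wei and Ma (2020), Xiao, Sun and Luo (2023), and Xiao et al. (2024). Deng et al. (2026) obtain adversarial guarantees from sup-norm covers. These works give sufficient conditions. We prove necessity.

**Lower Bounds.** Yin et al. (2019) showed that $\ell_\infty$ attacks force a dependence on the dimension. Cullina et al. (2018) and Montasser et al. (2019) built classes of VC dimension one whose robust loss classes have arbitrarily large VC dimension. These are the closest earlier results, and we borrow their idea of indexing adversarial examples by bit strings. They concern particular classes. We know of no earlier lower bound that nearly matches sup-norm entropy for an arbitrary class. Our subject is bounds that hold uniformly over predictors. Specially designed learners can need far fewer samples (Montasser et al., 2019; Hanneke and Shaeiri, 2026).

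**Covering Numbers.** Alon et al. (1997) bound sup-norm entropy by the fat-shattering dimension times the squared logarithm of the domain size. We remove the domain size at the price of using a robust dimension. In convex geometry, packing has been compared with convexified packing under $K$-convexity (Artstein, Milman, Szarek and Tomczak-Jaegermann, 2004) and up to logarithms of the linear dimension (E. Milman, 2007). For nonlinear predictors, the separating functionals there are averages of evaluations, which an attack cannot form.

**Combinatorial Tools.** Identifying a container by a short fingerprint is the idea behind the hypergraph container method (Balogh et al., 2015; Saxton and Thomason, 2015). Our clustering step is a ball-growing argument of the kind used by Seymour (1995) and Bartal et al. (2005). We prove the versions that we need.

## 3 Preliminaries

### 3.1 Notations

Labels are $\pm1$, and a predictor is a function $f:\mathcal X\to\mathbb R$. For a network with two outputs, $f$ is their difference. The set $\mathcal X$ is arbitrary and contains both clean and adversarial examples.

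Write $\|f\|_Y=\sup_{x\in Y}|f(x)|$, with $\|f\|_\emptyset=0$. A family is *$\gamma$-separated on $Y$* if distinct members satisfy $\|f-g\|_Y\ge\gamma$. We omit $Y$ when $Y=\mathcal X$. Let $\mathcal M(\mathcal F,\gamma)$ be the supremum of the sizes of $\gamma$-separated subsets of $\mathcal F$.

Throughout, $\mathcal F$ is a nonempty class of functions $\mathcal X\to[-1,1]$, $\gamma\in(0,1]$, and
$$\mathcal F^\pm=\{f-g+\beta:\ f,g\in\mathcal F,\ |\beta|\le2\}.$$
The letters $A$ and $c$ denote positive absolute constants that may change between occurrences. Subscripts show any dependence on parameters. We make the usual measurability assumptions in upper bounds. Our hard distributions have finite support.

### 3.2 Robust Margin Loss and Perturbation Complexity

An *attack* assigns to each $x$ a set $C(x)\subseteq\mathcal X$ that contains $x$. The robust margin loss is
$$R_\gamma(f)=\mathbb P_{(x,y)\sim\mathcal D}\Big[\inf_{x'\in C(x)}yf(x')\le\gamma\Big],$$
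and $\hat R_\gamma(f)$ is its empirical value on $m$ independent samples.

**Definition 1 (Attack-Independent Sample Complexity).** For a class $\mathcal H$, let $m^*(\mathcal H,\gamma)$ be the least $m\ge1$ with the following property. For every attack and every distribution, with probability at least $1/2$, all $f\in\mathcal H$ satisfy $R_0(f)-\hat R_\gamma(f)\le1/4$.

**Definition 2 (Perturbation Complexity).** A distribution $Q$ over predictors is a *$\gamma$-perturbation* of $f$ if $Q\{g:\|g-f\|_{\mathcal X}<\gamma/2\}\ge1/2$. Let
$$\mathrm{KL}^*(\mathcal F,\gamma)=\inf_P\ \sup_{f\in\mathcal F}\ \inf_{Q}\ KL(Q\|P),$$
where $P$ ranges over priors and $Q$ over $\gamma$-perturbations of $f$.

This is the best KL term that the framework can give for $\mathcal F$.

## 4 Converse to the Robust Generalization Bound

**Theorem 1 (Main Result: Completeness of the Perturbation Framework).** *Let $\mathcal F$ be any class of functions $\mathcal X\to[-1,1]$.*

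1. *For every $\eta>0$ and $\gamma\in(0,1]$,*
$$\mathrm{KL}^*(\mathcal F,\gamma)\le A_\eta\Big(m^*(\mathcal F^\pm,c_\eta\gamma)\,\ln^2\frac e\gamma\Big)^{1+\eta}.$$
2. *Suppose that, for some $\Psi\ge1$ and $q\ge0$,*
$$m^*(\mathcal F^\pm,\gamma)\le\frac{\Psi}{\gamma^2}\ln^q\frac{e\Psi}{\gamma^2}\qquad\text{for all }\gamma\in(0,1].\tag{1}$$
*Then, with $z=16+\Psi/\gamma^2$,*
$$\mathrm{KL}^*(\mathcal F,\gamma)\le z\exp\big(A_q\sqrt{\ln z\,\ln\ln z}\big).$$

**Remark.** The prior is uniform on finitely many members of $\mathcal F$, and each posterior is a point mass. For a parameterized class, both can be taken on the weights.

**Theorem 2 (Xiao, Sun and Luo, 2023, Lemmas 5 and 7, as used in their Theorem 8).** *Fix an attack, a distribution, a prior $P$, and $\gamma,\delta>0$. With probability at least $1-\delta$, every $f$ and every $\gamma$-perturbation $Q$ of $f$ satisfy*
$$R_0(f)\le\hat R_\gamma(f)+4\sqrt{\frac{KL(Q\|P)+\ln(6m/\delta)}{m-1}}.$$

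The next lemma records the routine relations between these quantities.

**Lemma 3.** *We have*
$$\tfrac12\ln\mathcal M(\mathcal F,\gamma)-\ln2\le\mathrm{KL}^*(\mathcal F,\gamma)\le\ln\mathcal M(\mathcal F,\gamma/2),$$
$$m^*(\mathcal F^\pm,\gamma)\le A\big(\mathrm{KL}^*(\mathcal F,\gamma/6)+\ln(e/\gamma)\big).$$

**Comparison with the Upper Bound.** Theorem 1 reverses the last inequality. Hence $m^*(\mathcal F^\pm,\cdot)$, $\mathrm{KL}^*(\mathcal F,\cdot)$ and $\ln\mathcal M(\mathcal F,\cdot)$ agree up to the exponent $1+\eta$, a constant change of margin, and powers of $\ln(e/\gamma)$.

**Comparison with the Spectrally-Normalized Bound.** Let $\mathcal F$ consist of ReLU networks of depth $d\ge2$ and width $h$ on a ball of radius $B$. Assume $\|W_i\|_2\le s_i$ and $\|W_i\|_F\le r_i$, normalized so that $B\prod_is_i\le1$. The spectral complexity is then at most $\Phi=\sum_ir_i^2\prod_{j\ne i}s_j^2$.

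Placing two networks side by side computes their difference with width $2h$. Each Frobenius bound, and the first and last spectral bounds, grow by a factor $\sqrt2$. The difference therefore has spectral complexity at most $8\Phi$.

Suppose that some method replaces the factor $d^2h\ln(dh)$ in the general-attack bound of Xiao, Sun and Luo by $\kappa(d,h)$, allowing an output bias. Then (1) holds with $q=1$ and $\Psi=O(\kappa(d,2h)B^2\Phi+\ln d)$. By Theorem 1, a change of prior and posterior in their argument recovers the improvement, up to a subpolynomial factor.

## 5 Analysis of Attack-Independent Generalization

**Robust Generalization Implies Compression.** Under (1), every $f\in\mathcal F$ can be described in $(\Psi/\gamma^2)^{1+o(1)}$ bits, with error below $\gamma$ on every input. Standard generalization has no such consequence, as linear predictors show.

**Stronger Threat Models.** A sup-norm cover controls every margin that is 1-Lipschitz in $f$ for the sup norm. This includes any fixed nesting of infima, suprema and expectations over inputs, such as an attack on a noise-averaged score or a game of several rounds between attacker and defender. By Theorem 1, a bound for all one-step attacks on $\mathcal F^\pm$ implies nearly the same bound in all these models.

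**Differences and the Bias.** Neither can be omitted. For $\pm1$-valued thresholds on $[0,1]$, the robust error sets for each label are nested under any attack. Thus $m^*(\mathcal F,\gamma)=O(1)$. For indicators of single points of $[0,1]$, a difference without bias is robustly correct on at most two labelled examples. Thus $m^*(\mathcal F-\mathcal F,\gamma)=O(1)$. In both cases $\mathrm{KL}^*(\mathcal F,\gamma)=\infty$.

**The Exponent.** Theorem 1 fails for $\eta=0$. The following proposition relies on the disproof of Pietsch's duality conjecture in a preprint of OpenAI (2026). No other result here depends on that preprint.

**Proposition 4.** *There are no constants $A,c>0$ such that $\mathrm{KL}^*(\mathcal F,1/4)\le A\,m^*(\mathcal F^\pm,c)$ for all $\mathcal F$, even among convex classes of linear predictors.*

## 6 Main Challenge and Proof Sketch

### 6.1 Robust Shattering

We use a margin version of the adversarial VC dimension, maximized over attacks.

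**Definition 3.** A class $\mathcal H$ *robustly shatters* finite nonempty sets $C_1,\dots,C_D\subseteq\mathcal X$ at margin $t>0$ if, for every $I\subseteq[D]$, some $\varphi\in\mathcal H$ satisfies
$$\min_{C_i}\varphi\ge t\quad(i\in I),\qquad\min_{C_i}\varphi\le0\quad(i\notin I).$$
Let $\mathrm{rdim}(\mathcal H,t)$ be the supremum of such $D$. It is nonincreasing in $t$.

**Lemma 5.** $\mathrm{rdim}(\mathcal H,2\gamma)+1\le2m^*(\mathcal H,\gamma)$.

*Proof.* Let $C_1,\dots,C_D$ be shattered. The witness for $I=[D]\setminus\{i\}$ is nonpositive at some $x_i\in C_i$, and this point lies in no other $C_j$. Set $C(x_i)=C_i$, and $C(x)=\{x\}$ elsewhere. Take the uniform distribution on the examples $(x_i,+1)$. For any sample of size at most $D/2$, the witness for the set of observed indices has $\hat R_\gamma=0$ and $R_0\ge1/2$. Hence $2m^*>D$. ∎

### 6.2 Main Challenge

It remains to solve the following problem.

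**Problem 1.** *Given $e^H$ separated predictors, find nearly $H$ sets that their differences robustly shatter.*

Choosing one separating input for each pair gives a domain of size at most $e^{2H}$. On so large a domain, the bound of Alon et al. (1997) is vacuous. Random subsampling fails too, since it can miss nearly all separating inputs. Our solution is the following theorem.

**Theorem 6.** *Let $G\subseteq\mathcal F$ be finite and $\gamma$-separated, and let $H=\ln(e|G|)$. For an integer $r\ge1$, put $\gamma_r=\gamma(4r^2)^{-r}$. Then*
$$H^{1-3/r}\le Ar^2\big(\mathrm{rdim}(G^\pm,\gamma_r/6)+1\big)\ln^2(e/\gamma_r).$$

### 6.3 Containers for Adversarial Examples

**Lemma 7 (Key Lemma).** *Let $D\ge\mathrm{rdim}(\mathcal H,t)$ and $b\ge20$ be integers, and let $K\subseteq\mathcal X$ be finite and nonempty. Call $\varphi\in\mathcal H$ sparse if $\varphi<t$ on at most $2^{-b}|K|$ points of $K$. There is a nonempty family of at most $(|K|+1)^{12D/b}$ subsets of $K$, called containers, such that:*

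1. *every container has size at most $2^{-b/2}|K|$;*
2. *for every sparse $\varphi$, the set $\{x\in K:\varphi(x)\le0\}$ lies in a container.*

*Proof.* Let $\mu$ be uniform on $K$, and put $k=\lfloor12D/b\rfloor+1$ and $\theta=2^{-b/2}$. Let $E\subseteq K^k$ consist of the tuples on all of whose entries a single sparse $\varphi$ is nonpositive.

*Step 1: $\mu^k(E)<\theta^k$.* Draw independent points $x_{j,v}\sim\mu$ for $j\in[k]$ and $v\in\{0,1\}^b$. Call $(v_1,\dots,v_k)\in\{0,1\}^{bk}$ *realized* if some sparse $\varphi$ is nonpositive at every $x_{j,v_j}$ and at least $t$ at every $x_{j,v}$ with $v\ne v_j$.

Fix a string and condition on $(x_{j,v_j})_j\in E$. Choose a witness depending only on these $k$ points. Each other point independently has value at least $t$ with probability at least $1-2^{-b}$. The string is therefore realized with probability at least
$$\mu^k(E)(1-2^{-b})^{k(2^b-1)}\ge\mu^k(E)e^{-k}.$$

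Define $C_{j,i}=\{x_{j,v}:\text{bit }i\text{ of }v\text{ is }1\}$. The witness of a realized string has minimum at most $0$ on $C_{j,i}$ if bit $i$ of $v_j$ is $1$, and at least $t$ otherwise. So the set of realized strings has VC dimension at most $D$. By the Sauer–Shelah lemma, its size is at most
$$\sum_{i\le D}\binom{bk}{i}\le8^D(9/8)^{bk}.$$
Taking expectations gives $2^{bk}e^{-k}\mu^k(E)\le8^D(9/8)^{bk}$. Since $b\ge20$ and $bk>12D$,
$$\log_2\mu^k(E)\le3D-\tfrac34bk<-\tfrac12bk.$$

*Step 2: the containers.* For $T\in K^j$ with $j\le k$, let $p(T)$ be the probability that a uniformly random completion of $T$ lies in $E$. Call $T$ *light* if $p(T)<\theta^{k-j}$. The empty tuple is light by Step 1. For each light $T$ of length $j<k$, define the container
$$K_T=\{x\in K:(T,x)\text{ is not light}\}.$$
Since $p(T)=\mathbb E_x\,p(T,x)$, Markov's inequality gives $\mu(K_T)<\theta$. There are at most $(|K|+1)^{k-1}$ containers.

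Given a sparse $\varphi$, take a longest light tuple $T$ with entries in $\{\varphi\le0\}$. Its length is below $k$, because such a $k$-tuple has $p(T)=1$. By maximality, $\{x\in K:\varphi(x)\le0\}\subseteq K_T$. ∎

### 6.4 Domain Reduction

If two predictors are close on a suitable sample of $K$, then their large disagreements on $K$ lie in containers. We can sample those containers and repeat. Since closeness is not transitive, we first group the predictors into clusters.

**Lemma 8.** *Let $F$ be a finite nonempty pseudometric space with $\ln(e|F|)\le H$. Let $t>0$, let $a\ge1$ be an integer, and put $\alpha=H^{-1/a}$. There are subsets $F_i\subseteq F$ at mutual distance greater than $t/a$, each within distance $t$ of a center $g_i\in F$, such that $\sum_i|F_i|^\alpha\ge|F|^\alpha/e$.*

**Lemma 9.** *Let $G\subseteq\mathcal F$ be $4t$-separated on a set $X$, where $t\le1$, $\ln(e|G|)\le H$ and $|X|<2^L$. Let $a\ge1$, $20\le b\le L$ and $D\ge\mathrm{rdim}(G^\pm,t)$ be integers. Then some $G'\subseteq G$ is $(t/a)$-separated on a set $Y\subseteq X$, where*
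$$|Y|\le8(L/b)2^bH,\qquad\ln|G'|\ge H^{-1/a}\ln|G|-68(D+1)(L/b)^2.$$

We apply Lemma 9 $r$ times, each time dividing the logarithm of the domain size by about $H^{1/r}$. The final domain has size polynomial in $H$, and Theorem 6 follows. The details are in Appendix A.

## 7 Extension of the Main Result

Many norm balls of predictors are convex. Examples include kernel predictors, weighted ensembles, and two-layer networks of unrestricted width with bounded path norm. For such classes the Key Lemma can be applied to averages of predictors, and the total loss becomes polylogarithmic.

**Theorem 10 (Convex Classes).** *If $\mathcal F$ is convex and satisfies (1), then, with $z=16+\Psi/\gamma^2$,*
$$\mathrm{KL}^*(\mathcal F,\gamma)\le A_q\,z\ln^{q+10}z.$$

## 8 Conclusion

**Limitation.** Our attacks are finite sets chosen for the class, so better bounds may hold for one fixed attack such as an $\ell_p$ ball. The prior is discrete, and we give no efficient construction of it. We treat two labels only. We do not know whether Theorem 10 holds without convexity.

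The perturbation condition of Xiao, Sun and Luo is close to necessary for a robust margin bound that holds uniformly over predictors, distributions and attacks. For classes stable under differences and output biases, a polynomial improvement on the best perturbation bound must use a property of the attack, the data or the learning algorithm.

## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. 1999.
- S. Artstein, V. Milman, S. Szarek. Duality of metric entropy. *Ann. of Math.*, 2004.
- S. Artstein, V. Milman, S. Szarek, N. Tomczak-Jaegermann. On convexified packing and entropy duality. *GAFA*, 2004.
- J. Balogh, R. Morris, W. Samotij. Independent sets in hypergraphs. *JAMS*, 2015.
- Y. Bartal, N. Linial, M. Mendel, A. Naor. On metric Ramsey-type phenomena. *Ann. of Math.*, 2005.
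- P. Bartlett, P. Long. Prediction, learning, uniform convergence, and scale-sensitive dimensions. *JCSS*, 1998.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- D. Cullina, A. Bhagoji, P. Mittal. PAC-learning in the presence of evasion adversaries. *NeurIPS*, 2018.
- R. Deng, G. Shen, T. Xiong. Sharp covering-number bounds for feedforward ReLU networks via parameter symmetries. arXiv:2611.15300, 2026.
- F. Farnia, J. Zhang, D. Tse. Generalizable adversarial training via spectral normalization. *ICLR*, 2019.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- E. Milman. A remark on two duality relations. *Integral Equations Operator Theory*, 2007.
- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
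- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- OpenAI. Counterexamples to the duality conjecture for metric entropy. Preprint, github.com/openai/math, 2026.
- D. Saxton, A. Thomason. Hypergraph containers. *Invent. Math.*, 2015.
- P. Seymour. Packing directed circuits fractionally. *Combinatorica*, 1995.
- C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. *ICLR*, 2020.
- J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.
- J. Xiao, R. Sun, Z.-Q. Luo. PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. *NeurIPS*, 2023.
- D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

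## A Proof of Theorems

Let $\mathrm{fat}(G,t)$ be the largest number of points $x_i$, with thresholds $r_i$, such that every sign vector $\sigma$ has some $f_\sigma\in G$ with $\sigma_i(f_\sigma(x_i)-r_i)\ge t$ for all $i$. The differences $f_\sigma-f_{-\sigma}$ robustly shatter the singletons $\{x_i\}$, so
$$\mathrm{fat}(G,t)\le\mathrm{rdim}(G^\pm,2t).\tag{2}$$
We use two classical facts about a finite class $G$ with values in $[-1,1]$.

**(F1)** If $G$ is $\gamma$-separated on $n$ points, then $\ln|G|\le A(\mathrm{fat}(G,\gamma/12)+1)\ln^2(en/\gamma)$ (Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8).

**(F2)** For every probability measure $\nu$ and $\xi\in(0,1)$, there is an empirical measure $\hat\nu$ on at most $A\xi^{-2}\ln^2(e/\xi)(\mathrm{fat}(G,c\xi)+1)$ draws from $\nu$ with $\max_{g\in G}|\nu(g)-\hat\nu(g)|\le\xi$ (Bartlett and Long, 1998).

### A.1 Proof of Lemma 3

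Take the uniform prior on a maximal $(\gamma/2)$-separated set, and let $Q$ be the point mass at a member nearest to $f$. This gives the upper bound on $\mathrm{KL}^*$.

The open balls of radius $\gamma/2$ around $N$ predictors that are $\gamma$-separated are disjoint. Under any prior, one of them has mass at most $1/N$. By data processing, a posterior that gives this ball mass at least $1/2$ has divergence at least $\frac12\ln N-\ln2$.

Finally, approximate each of $f$, $g$ and $\beta$ with error below $\gamma/6$. This gives
$$\mathrm{KL}^*(\mathcal F^\pm,\gamma)\le2\ln\mathcal M(\mathcal F,\gamma/6)+\ln(A/\gamma).$$
Theorem 2 with $\delta=1/2$ and the first part of the lemma give the bound on $m^*$. ∎

### A.2 Proof of Lemma 8

Let $N=|F|$. Repeat the following step until no points remain.

Choose a remaining point $g$. For $0\le j\le a$, let $U_j$ be the set of remaining points at distance at most $jt/a$ from $g$, and put $u_j=\ln(eN/|U_j|)\in[1,H]$. Some $j<a$ has $u_{j+1}\ge\alpha u_j$, since otherwise $u_a<u_0/H\le1$. Keep $U_j$ as a cluster with center $g$, and remove $U_{j+1}$.

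Every point left is at distance greater than $t/a$ from this cluster. Moreover,
$$\frac{|U_{j+1}|}{eN}\le\Big(\frac{|U_j|}{eN}\Big)^\alpha.$$
The removed sets partition $F$. Summing over the steps gives $1/e\le(eN)^{-\alpha}\sum_i|F_i|^\alpha$. ∎

### A.3 Proof of Lemma 9

*Samples.* For each nonempty $K\subseteq X$, fix $Y(K)\subseteq K$ of size at most $2^{b+1}H$ that meets every set
$$\{x\in K:f(x)-g(x)>t\},\qquad f,g\in G,$$
of size greater than $2^{-b}|K|$. Such a set exists, because $\lfloor2^{b+1}H\rfloor$ uniform draws fail with probability at most $|G|^2e^{1-2H}<1$.

*Containers.* Apply Lemma 7 to $G^\pm$ on $K$, and let $\mathcal K(K)$ be the family of unions of two containers. It has at most $N_0=2^{24DL/b}$ members. Each has size at most $2^{1-b/2}|K|\le2^{-b/3}|K|$.

If $\|f-g\|_{Y(K)}\le t$, then both $2t-(f-g)$ and $2t-(g-f)$ are sparse on $K$. Hence
$$\|f-g\|_{Y(K)}\le t\quad\Longrightarrow\quad\|f-g\|_{K\setminus K'}<2t\ \text{ for some }K'\in\mathcal K(K).\tag{3}$$

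*Chains.* A *chain from $K$* is a sequence $\pi=(K_0,K_1,\dots)$ with $K_0=K$ and $K_{i+1}\in\mathcal K(K_i)$, stopped at the first empty set. Let $Y_\pi$ be the union of the sets $Y(K_i)$ over its nonempty members. A chain from $X$ has at most $J=\lceil3L/b\rceil\le4L/b$ steps. Thus there are at most $N_0^J$ chains from $X$, and each $Y_\pi$ satisfies the required size bound.

For $F\subseteq G$, let $M(F,Y)$ be the largest size of a subset of $F$ that is $(t/a)$-separated on $Y$. Put $\alpha=H^{-1/a}$.

*Claim.* If $j\ge0$, $|K|<2^{jb/3}$, and $F\subseteq G$ is $4t$-separated on $K$, then
$$\sum_{\pi\text{ from }K}M(F,Y_\pi)\ge e^{-j}|F|^\alpha.\tag{4}$$

We use induction on $j$. If $K$ is empty, which is forced when $j=0$, then $|F|\le1$ and (4) holds. The case $F=\emptyset$ is also trivial.

Otherwise, apply Lemma 8 to $F$ with the distance $\|\cdot\|_{Y(K)}$. To each $f\in F_i$ assign a set $K'$ given by (3) for the pair $(f,g_i)$. This partitions $F_i$ into sets $F_{i,K'}$. Two members of $F_{i,K'}$ differ by less than $4t$ on $K\setminus K'$, so $F_{i,K'}$ is $4t$-separated on $K'$.

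Members of different clusters are $(t/a)$-separated on $Y(K)$. Hence, for every chain $\pi'$ from $K'$,
$$M\big(F,Y(K)\cup Y_{\pi'}\big)\ge\sum_iM(F_{i,K'},Y_{\pi'}).$$
Sum over $K'$ and $\pi'$. The induction hypothesis, the subadditivity of $u\mapsto u^\alpha$, and Lemma 8 give
$$\sum_{\pi\text{ from }K}M(F,Y_\pi)\ge e^{1-j}\sum_{i,K'}|F_{i,K'}|^\alpha\ge e^{1-j}\sum_i|F_i|^\alpha\ge e^{-j}|F|^\alpha.$$
This proves the claim.

Take $K=X$, $F=G$ and $j=J$ in (4). Some chain has $M(G,Y_\pi)\ge|G|^\alpha(eN_0)^{-J}$. Finally,
$$J\ln(eN_0)\le\frac{4L}b\Big(1+\frac{17DL}b\Big)\le68(D+1)(L/b)^2.\qquad∎$$

### A.4 Proof of Theorem 6

Assume that $|G|\ge2$ and that $D=\mathrm{rdim}(G^\pm,\gamma_r/6)$ is finite. Set
$$\lambda=\lceil H^{1/r}\rceil,\qquad\ell=20+\lceil2\log_2H\rceil,\qquad b_j=\ell\lambda^{r-j},\qquad t_j=\gamma(4r^2)^{-j}.$$
For $0\le j\le r$, we construct $G_j\subseteq G$ that is $t_j$-separated on a set $X_j$ with $|X_j|<2^{2b_j}$.

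Let $G_0=G$. For each pair, choose an input at which the two functions differ by at least $\gamma$, and let $X_0$ be the set of these inputs. We assume for now that they exist, and treat unattained suprema at the end. Then $|X_0|<e^{2H}<2^{2b_0}$.

Given $G_j$ and $X_j$ with $j<r$, apply Lemma 9 with $t=t_j/4$, $a=r^2$, $L=2b_j$ and $b=b_{j+1}$. The value $D$ is admissible because $t\ge\gamma_r/6$. Since $L/b=2\lambda$ and $\lambda\le2H$,
$$|X_{j+1}|\le32H^22^{b_{j+1}}<2^{2b_{j+1}},\qquad\ln|G_{j+1}|\ge H^{-1/r^2}\ln|G_j|-272(D+1)\lambda^2.$$
After $r$ steps, using $\lambda\le2H^{1/r}$,
$$\ln|G_r|\ge H^{-1/r}\ln|G|-1088\,r(D+1)H^{2/r}.\tag{5}$$
Now $t_r=\gamma_r$ and $|X_r|<2^{2\ell}\le2^{42}H^4$. By (F1), (2) and $\ln(eH)\le rH^{1/r}$,
$$\ln|G_r|\le Ar^2(D+1)H^{2/r}\ln^2(e/\gamma_r).\tag{6}$$
Combining (5) and (6) with $H=1+\ln|G|$ gives the theorem.

If some supremum is not attained, run the construction with $0.9\gamma$ in place of $\gamma$. Every margin used in Lemma 9 is still at least $\gamma_r/6$. The covering theorem behind (F1) bounds covers of radius $\gamma_r/3$ in terms of $\mathrm{fat}(G,\gamma_r/12)$, and each such ball contains at most one member of a $0.9\gamma_r$-separated set. So (5) and (6) hold unchanged. ∎

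### A.5 Proof of Theorem 1

By Lemma 3, it suffices to bound $H=\ln(e|G|)$ for every finite $(\gamma/2)$-separated $G\subseteq\mathcal F$. Put $\gamma'=\gamma(4r^2)^{-r}/24$. Theorem 6 and Lemma 5 give
$$H^{1-3/r}\le Ar^2\,m^*(\mathcal F^\pm,\gamma')\ln^2(e/\gamma').\tag{7}$$
For part 1, choose $r>3$ with $(1-3/r)^{-1}\le1+\eta$.

For part 2, substitute (1) into (7). For $r\ge6$ we obtain
$$\ln H\le(1+6/r)\big(\ln z+A_q\,r\ln r+A_q\ln\ln z\big).$$
Taking $r=6+\lceil\sqrt{\ln z/\ln\ln z}\,\rceil$ gives $\ln H\le\ln z+A_q\sqrt{\ln z\ln\ln z}$. ∎

### A.6 Proof of Proposition 4

For origin-symmetric convex bodies $K,T\subset\mathbb R^n$, let $N(K,T)$ be the least number of translates of $T$ that cover $K$. Let $K^\circ$ denote the polar body. OpenAI (2026) shows that no universal constants $a,b$ satisfy
$$\ln N(K,T)\le b\ln N(T^\circ,a^{-1}K^\circ)\tag{8}$$
for all $K,T$. Artstein, Milman and Szarek (2004, Proposition 12) show that (8) for all pairs with $K\subseteq4T$ implies (8) for all pairs, with other universal constants. We therefore assume the inequality in the proposition and derive (8) for $K\subseteq4T$.

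Take $\mathcal X=T^\circ$ and $\mathcal F=\{\langle w,\cdot\rangle/4:w\in K\}$. By Lemma 3,
$$\ln N(K,T)\le\ln\mathcal M(\mathcal F,1/4)\le2A\,m^*(\mathcal F^\pm,c)+\ln4.\tag{9}$$

Fix an attack and a sample. Put $Z_i=-y_iC(x_i)\subseteq T^\circ$ and $\psi_i(w)=\sup_{x\in Z_i}\langle w,x\rangle$. The robust margins of members of $\mathcal F^\pm$ are $y_i\beta-\psi_i(w)/2$ with $w\in K$. For a sign vector $\sigma$, form the Minkowski sum $S_\sigma=\frac1m\sum_{i:\sigma_i=1}Z_i\subseteq T^\circ$. Measure distances in the norm with unit ball $K^\circ$. Support functions differ on $K$ by at most the Hausdorff distance, so
$$\sup_{w\in K}\Big|\frac1m\sum_i\sigma_i\psi_i(w)\Big|\le\sup_{u\in T^\circ}\big|\mathrm{dist}(u,S_\sigma)-\mathrm{dist}(u,S_{-\sigma})\big|.$$
The difference on the right is odd in $\sigma$ and 2-Lipschitz in $u$. Flipping one sign changes it by at most $8/m$, since $T^\circ\subseteq4K^\circ$. Apply McDiarmid's inequality on an $\varepsilon$-net of $T^\circ$. The robust margins then have Rademacher complexity at most
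$$\varepsilon+O\Big(\sqrt{\ln(2N(T^\circ,\varepsilon K^\circ))/m}\Big),$$
including the contribution $2/\sqrt m$ of the bias.

Symmetrization and contraction for the ramp loss now give
$$m^*(\mathcal F^\pm,c)\le A'\ln\big(2N(T^\circ,c'K^\circ)\big),$$
where $A'$ and $c'\le1$ depend only on $c$. If $N(T^\circ,c'K^\circ)=1$, then $K\subseteq T$ by symmetry, and (8) is trivial. Otherwise the additive constants in (9) can be absorbed, and (8) follows. ∎

### A.7 Proof of Theorem 10

We use a standard form of entropy projection (cf. Csiszár, 1975).

**Lemma 11.** *Let $V$ be a compact, convex, symmetric set of functions on a finite set. Let $P$ have full support, let $\kappa,\varepsilon>0$, and suppose $KL(Q\|P)\le\kappa$. Then for some $v\in V$, the distribution $Q'\propto Pe^{\kappa v/\varepsilon}$ satisfies $\max_{u\in V}|Q(u)-Q'(u)|\le\varepsilon$.*

*Proof.* By the minimax theorem, $KL(Q'\|P)+\frac\kappa\varepsilon(Q(v)-Q'(v))$ has a saddle point, with $Q'$ minimizing and $v\in V$ maximizing. Minimality gives the stated form of $Q'$. Comparison with $Q'=Q$ shows that the value is at most $\kappa$. Maximality and $KL\ge0$ then give the bound. ∎

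Let $G\subseteq\mathcal F$ be finite and $(\gamma/2)$-separated, and put $H=\ln(e|G|)$.

*Step 0: localization.* Starting from $G$, repeatedly pass to a maximal subset with twice the separation. After $O(\ln(e/\gamma))$ steps one function remains. Consider the step with the largest ratio of sizes, and the most populated ball around a retained function. This gives $\rho\ge\gamma/4$ and $F\subseteq G$ such that
$$\ln|G|\le A\ln(e/\gamma)\ln|F|,$$
and all distances between distinct members of $F$ lie in $[2\rho,8\rho]$. Choose $X$ with $|X|\le e^{2H}$ on which $F$ is $\rho$-separated.

For a signed measure $\nu$ on $X$, write $\|\nu\|=\max_{f,g\in F}\nu(f-g)$. With a sufficiently large absolute constant $A_0$, set
$$s=\lceil A_0\ln(eH)\rceil,\quad\tau=\frac\rho{16s},\quad\varepsilon=\frac\tau{8s},\quad\xi=\frac\varepsilon{16\rho},\quad D=\mathrm{rdim}(\mathcal F^\pm,\varepsilon/4).$$

*Step 1: every finite $\tau$-separated set $\mathcal P$ of probability measures on $X$ has $\ln|\mathcal P|\le As^4(D+1)$.*

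We repeatedly discard some measures and move the others to a smaller common support. Suppose that the current support $K$ has size $n\ge n_0=(2H/\xi^2)^4$. Note that $n_0>2^{80}$.

Apply Lemma 11 to each measure, with $P$ uniform on $K$, $\kappa=\ln n$ and $V=\mathrm{conv}(F-F)$. Convexity of $\mathcal F$ gives $V\subseteq\mathcal F-\mathcal F$. The measure moves by at most $\varepsilon$ and takes the form
$$\nu(x)=n^{-1/2-\varphi(x)/\varepsilon},\qquad\varphi=\beta-v,\quad v\in V.$$

Call $x$ *heavy* if $\varphi(x)\le0$. At most $n^{3/4}$ points have $\varphi(x)<\varepsilon/4$, because each has mass above $n^{-3/4}$. If a heavy point exists, then $\varphi$ takes both positive and nonpositive values, so $|\beta|\le2$ and $\varphi\in\mathcal F^\pm$. Lemma 7 with $b=\lfloor\frac14\log_2n\rfloor$ puts the heavy points in one of at most $2^{51D}$ containers, each of size at most $2n^{7/8}$. Keep a $2^{-51D}$ fraction of the measures that share a container.

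Next, include each point of $K$ in a set $Y$ independently with probability $n^{-1/8}$. In each measure, multiply the mass of every non-heavy point $x$ by $n^{1/8}\mathbf 1[x\in Y]$. These masses are below $n^{-1/2}$. By Hoeffding's inequality, the integral of a fixed function bounded by $1$ changes by more than $\xi$ with probability at most $2\exp(-2\xi^2n^{1/4})\le2e^{-4H}$.

Apply this to the constant $1$ and to all $(f-g)/(8\rho)$ with $f,g\in F$. With probability at least $3/4$, the renormalized measure is within $16\rho\xi=\varepsilon$ of $\nu$. Also $|Y|\le4n^{7/8}$ with probability at least $3/4$. So some $Y$ of this size works for half of the measures, and we keep those.

The new support has size at most $6n^{7/8}\le n^{15/16}$. After at most $s$ rounds it is smaller than $n_0$. At least $2^{-s(51D+1)}|\mathcal P|$ measures remain. Each has moved by at most $2\varepsilon s=\tau/4$, so they are $(\tau/2)$-separated.

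Fix $f_0\in F$, and apply (F2) to $(F-f_0)/(8\rho)$ with accuracy $\tau/(80\rho)$. By (2), the relevant fat-shattering dimension is at most $D$ when $A_0$ is large. Each remaining measure is thus within $\tau/5$ of an empirical measure on at most $k\le As^3(D+1)$ points. Distinct measures receive distinct empirical measures, so at most $(n_0+1)^k$ remain. Since $\ln n_0\le As$, Step 1 follows.

*Step 2: encoding the predictors.* By Step 1, the probability measures on $X$ have a $\tau$-net of logarithmic size at most $As^4(D+1)$. Every signed measure of total variation norm at most $1$ has the form $\theta\nu-(1-\theta)\nu'$, with $\nu,\nu'$ probability measures and $\theta\in[0,1]$. Round $\theta$ to a grid of step $\tau/(16\rho)$. This gives a $2\tau$-net $\mathcal N$ of these signed measures, with $\ln|\mathcal N|\le As^4(D+1)$.

Regard the signed measures as functions on $F$, and write $\bar Q=\mathbb E_{g\sim Q}\,g$. Given $f\in F$, let $Q_0$ be the point mass at $f$, let $P_0$ be uniform on $F$, and put $\kappa_j=2^{-j}H$. If $KL(Q_j\|P_j)\le\kappa_j$, then Lemma 11 gives a signed measure $v$ with
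$$Q_{j+1}\propto P_je^{\kappa_jv/(4\tau)},\qquad\|\bar Q_{j+1}-\bar Q_j\|_X\le4\tau.$$
Choose $v'\in\mathcal N$ with $\|v-v'\|\le2\tau$, and set $P_{j+1}\propto P_je^{\kappa_jv'/(4\tau)}$. The difference of the two exponents has oscillation at most $\kappa_j/2$ on $F$. Hence $KL(Q_{j+1}\|P_{j+1})\le\kappa_{j+1}$.

After $s$ rounds, Pinsker's inequality gives
$$\|f-\bar P_s\|_X\le4\tau s+8\rho\sqrt{\kappa_s/2}<\rho/2.$$
The $s$ chosen members of $\mathcal N$ determine $P_s$, and therefore determine $f$. Thus $\ln|F|\le As^5(D+1)$.

*Step 3: conclusion.* We have $\varepsilon/8\ge c\gamma/s^2$, and Section A.5 shows that $s\le A_q\ln z$. Lemma 5 and (1) give $D+1\le A_qzs^4\ln^qz$. Combining this with Steps 0 and 2,
$$H\le A_q\,z\,s^9\ln^{q+1}z\le A_q\,z\ln^{q+10}z.$$
Lemma 3 completes the proof. ∎
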